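# When Do Two SAEs Permit the Same Ablations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every ablation performed with one sparse autoencoder (SAE) can be imitated with a second one, and conversely, up to root-mean-square output error $\Delta$. Ablations may use any latents at any strengths in $[0,1]$. We show that this forces a correspondence between individual latents. The bounds do not depend on the widths, the dimension, or how rarely latents fire, and the two networks may be nonlinear and different.

Assume that at most $k$ latents of each SAE are active per input and that the outputs are bi-Lipschitz in the active coefficients. Then all but $O(\Delta^2)$ of the activation energy lies on latents with a partner that fires on nearly the same inputs. If partners are unique and total energy is bounded, replacing latents by their partners transfers the ablation of every set with error $O(\Delta^{2/3})$. The exponent $2/3$ is optimal. For first-order effects with strengths in $[-1,1]$, sparsity alone suffices: the imitation error is equivalent to an explicit transport distance. All constants are polynomial in $k$ and, where it is used, the bi-Lipschitz constant.

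## 1 Introduction

An SAE supplies a set of experiments on a model: choose some latents, weaken or remove them, and observe the output. Two SAEs are interchangeable for this purpose when each can reproduce the experiments of the other. This criterion uses no similarity between latents. One latent may be imitated by thousands of others, and unrelated imitations may be used for related experiments.

Suvorikova, Latypov, Trukhan and Dorn [1] compare SAEs in the opposite order. They choose a decoder, activation, or causal similarity and then couple the latents by optimal transport. They show that these similarities can conflict, and they caution that a transport plan does not certify equal effects on the model. This leaves open whether interchangeable SAEs must have corresponding latents at all.

We prove that they must, under the assumptions below. The difficulty is that a typical latent in a wide SAE has an effect much smaller than any fixed tolerance $\Delta$. Testing latents one at a time therefore reveals nothing. The proofs test many overlapping latents, of very different sizes, in a single intervention.

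**Our contributions.** We assume throughout that each SAE has at most $k$ active latents per input.

- **Shared ablations force shared firing patterns.** Suppose the outputs are bi-Lipschitz in the active coefficients. Then latents without a co-firing partner carry energy $O(\Delta^2)$ (Theorem 1). No linearization or generative model is used.
- **Co-firing transfers every set ablation.** Under the same assumption, and with bounded total energy, the pairing read off from activations has error $O(\Delta^{2/3})$, plus a term for ambiguous partners (Theorem 2). Nested features are allowed. Exact causal effects and their transport discrepancy are controlled as a consequence.
- **An operational meaning for transport.** For first-order effects with signed strengths, imitation error and an amplitude-weighted transport distance agree up to factors polynomial in $k$ (Theorem 3). Duplicates and linear dependencies are allowed.
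- **Sharpness.** The exponent $2/3$ cannot be improved, the ambiguity term cannot be removed, and both factors in Theorem 3 must grow polynomially with $k$ (Section 5).

### 1.1 Related Work

**Comparing SAEs.** The closest work is [1], whose energies and causal effects we use. Its results on splitting and absorption concern isolated blocks of latents. Leask et al. [2] exchange latents between dictionaries, and Cao et al. [3] match features by transport. Gerasimov et al. [4] find that subspaces can be reproducible when individual features are not. Li [5] compares ablations across training seeds experimentally. *We start from agreement of the two sets of achievable effects and derive the matching.*

**Identifiability and causal abstraction.** Peng, Kleinberg and Garg [6] prove recovery from a postulated sparse dictionary under restricted isometry. For hierarchical features they recover firing patterns, even though directions need not be unique. Sparsity of mechanisms also gives exact identifiability in nonlinear models [7, 8]. Causal abstraction compares models through a structured map between interventions [9, 10]. *We impose no structure on the map between interventions, and our error bounds are uniform in the number of latents.*

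**Convex geometry and comparison of experiments.** At first order, the achievable effects form a zonotope. Classical stability estimates for generating measures depend on the dimension [11, 12]. The comparison of Wasserstein and sliced Wasserstein distances in [13, Lemma 3.1] depends on the number of atoms. Related inverse results concern cuts of regular bipartite graphs [14] and shallow ReLU networks in a Sobolev norm [15]. Replacing task-by-task imitation with one kernel is the idea behind the criteria of Blackwell and Le Cam [16, 17]. *Theorem 3 gives such a kernel with linear error and a constant depending only on sparsity.*

## 2 Ablation Distance and Co-Firing

Let $x\sim\mathcal D$. Two SAEs have finite, disjoint index sets $A$ and $B$. Latent $i$ has activation $h_i(x)\ge0$, unit decoder $d_i$, and energy $w_i=\mathbb E h_i^2\in(0,\infty)$. It is *active* when $h_i(x)>0$. Write $w(S)=\sum_{i\in S}w_i$ and $W=w(A\cup B)$.

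SAE $A$ reads an activation $a_A(x)$, which a map $F_A$ sends to an output in $\mathbb R^V$. The ablation with strengths $t\in[0,1]^A$ has effect

$$e^A(t)(x)=F_A\Big(a_A(x)-\sum_{j\in A}t_jh_j(x)d_j\Big)-F_A(a_A(x)).$$

Define $e^B$ in the same way. Only the inputs and the output space are shared. We assume that effects belong to $H=L^2(\mathcal D;\mathbb R^V)$. The norm of $H$ is $\|\cdot\|$, and Euclidean norms are $|\cdot|$.

**Definition 1 (Ablation distance).**

$$\Delta=\max\Big\{\sup_t\inf_{t'}\|e^A(t)-e^B(t')\|,\ \ \sup_{t'}\inf_t\|e^A(t)-e^B(t')\|\Big\}.$$

**Assumption 1 (Sparsity).** Almost surely, at most $k$ latents of each SAE are active.

For a vector $v$ indexed by either dictionary, put $|v|_x^2=\sum_i h_i(x)^2v_i^2$.

**Assumption 2 (Detectable ablations).** There are $\kappa\ge1$ and an integrable $\zeta\ge0$ such that, for $e\in\{e^A,e^B\}$, almost every $x$, and all $t,s$,

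$$\kappa^{-1}|t-s|_x^2-\zeta(x)\le|e(t)(x)-e(s)(x)|^2\le\kappa|t-s|_x^2+\zeta(x).$$

We write $\delta^2=\Delta^2+\mathbb E\zeta$.

This assumption concerns each SAE separately. It holds with $\zeta=0$ if co-active decoders are uniformly well conditioned and each downstream map is bi-Lipschitz on the ablated activations. The slack $\zeta$ accounts for inputs on which these properties fail.

**Definition 2 (Covering and partners).** Fix $\eta\in(0,1/2]$. For latents $i,i'$ in different dictionaries, $i$ *covers* $i'$ if

$$\mathbb E\big[h_{i'}^2\mathbf 1\{h_i=0\}\big]\le\eta w_{i'}.$$

They are *partners* if each covers the other. A pair of partners is *exclusive* if neither has another partner. The exclusive pairs form a partial matching $\pi_\eta$. Let $U_\eta$ be the total energy of latents that have a partner but belong to no exclusive pair.

Both $\pi_\eta$ and $U_\eta$ are determined by activations alone. A general feature may cover many specific ones without being their partner. If partners are unique, then $U_\eta=0$.

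## 3 Comparing SAE Dictionaries Through Nonlinear Ablations

Throughout, $C_0$ denotes an absolute constant.

### 3.1 Latents and Their Partners

**Theorem 1 (Shared ablations imply shared firing patterns).** Under Assumptions 1 and 2,

$$\sum_{i\text{ has no partner}}w_i\le C_0\,\frac{\kappa^3k^6}{\eta}\,\delta^2 .$$

Thus agreement of effects on outputs forces agreement of activation patterns. Conversely, when $\zeta=0$, energy on unpartnered latents certifies an ablation that the other SAE cannot reproduce by any combination of its latents.

Both directions in Definition 1 matter. In the splitting model of [1], the children reproduce every ablation of their parent, although the parent need not have a partner.

### 3.2 Transferring Ablations

**Definition 3 (Relabeling error).** Let $\pi$ be a partial matching between $A$ and $B$. Sets $S\subseteq A$ and $S'\subseteq B$ are *compatible* if $j\in S\Leftrightarrow\pi(j)\in S'$ for every matched $j$. Define

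$$R(\pi)=\max_{S,S'\text{ compatible}}\|e^A(\mathbf 1_S)-e^B(\mathbf 1_{S'})\|.$$

**Theorem 2 (The co-firing matching transfers all set ablations).** Under Assumptions 1 and 2,

$$R(\pi_\eta)\le C_0\left[\frac{\kappa^6k^3}{\sqrt\eta}\big(\delta+W^{1/6}\delta^{2/3}\big)+\kappa^{3/2}\sqrt{U_\eta}\right].$$

One matching works for all sets at once, including their nonlinear interactions. Its error also controls the single-latent effects $e_i=e(\mathbf 1_{\{i\}})$ that define causal similarity in [1].

**Corollary 1 (Exact causal effects and transport cost).** Under Assumption 1, every partial matching satisfies

$$\sum_{j\text{ matched}}\|e_j-e_{\pi(j)}\|^2+\sum_{i\text{ unmatched}}\|e_i\|^2\le8kR(\pi)^2 .$$

Suppose $Q_A=\sum_{j\in A}\|e_j\|^2$ and $Q_B=\sum_{l\in B}\|e_l\|^2$ are positive. Let $D_0$ be the unregularized transport cost with costs $2-2\cos(e_j,e_l)$ and marginals $\|e_j\|^2/Q_A$ and $\|e_l\|^2/Q_B$. Then

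$$D_0\le34\,R(\pi)\sqrt{k/Q_A}.$$

Here effect energies replace the activation energies of [1], since activation scales can differ between networks. The proofs for this section are in Appendix A.

## 4 Optimal Transport for First-Order Effects

Theorem 2 does not resolve latents that always fire together, and Assumption 2 charges for effects that cancel. At first order both restrictions can be removed by using a transport plan.

Let $q_i(x)=-h_i(x)J(x)d_i$, where $J(x)$ is the Jacobian of the relevant downstream map. Assume $q_i\in H$, and discard zero effects. We now allow amplification as well as ablation. Let $\Delta^{\rm lin}$ be the Hausdorff distance in $H$ between

$$\Big\{\sum_{j\in A}t_jq_j:|t_j|\le1\Big\}\quad\text{and}\quad\Big\{\sum_{l\in B}t'_lq_l:|t'_l|\le1\Big\}.$$

For affine downstream maps, each of these effects is a difference of two ablation effects, so $\Delta^{\rm lin}\le2\Delta$.

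**Definition 4 (Amplitude transport).** Put $m_i=\|q_i\|$ and $\Phi_i=q_i/m_i$. Choose $\varsigma_{jl}\in\{\pm1\}$ to minimize $\rho_{jl}=\|\Phi_j-\varsigma_{jl}\Phi_l\|$. A *partial plan* is a matrix $P\ge0$ with row sums at most $m_j$ and column sums at most $m_l$. The contribution of $j\in A$ is

$$\ell_j(P)=\sum_lP_{jl}\rho_{jl}+\Big(m_j-\sum_lP_{jl}\Big).$$

Contributions of latents in $B$ are defined symmetrically. Set

$$\mathcal T=\min_P\Big(\sum_{i\in A\cup B}\ell_i(P)^2\Big)^{1/2}.$$

Computing $\mathcal T^2$ is a convex quadratic program. Its data are the amplitudes and the linearized causal similarities of [1], since $\rho_{jl}^2=2-2|\langle\Phi_j,\Phi_l\rangle|$.

**Theorem 3 (Imitation is equivalent to transport).** Under Assumption 1,

$$\frac{\Delta^{\rm lin}}{\sqrt{2k}}\le\mathcal T\le C_0k^{74}\Delta^{\rm lin}.$$

For an optimal $P$, the rule $t'_l=m_l^{-1}\sum_j\varsigma_{jl}P_{jl}t_j$ maps $[-1,1]^A$ into $[-1,1]^B$ and reproduces every first-order effect within $\sqrt{2k}\,\mathcal T$. The same plan gives the analogous rule from $B$ to $A$.

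The masses are amplitudes for a reason. Replacing $q$ by two copies of $q/2$ preserves the achievable effects and the total amplitude, but halves the energy. The proof is in Appendix B.

## 5 Examples on Sharpness

**Proposition 1 (The exponent $2/3$ is optimal).** For every integer $n\ge3$ there are two SAEs, with downstream maps, that satisfy Assumptions 1 and 2 with $k=2$, $\kappa=9$ and $\zeta=0$. They have $W\le4$, $U_\eta=0$ and $\Delta\le n^{-3/2}$, but $R(\pi)\ge1/n$ for every partial matching $\pi$.

**Proposition 2 (Ambiguity is an obstruction).** There is an example satisfying Assumptions 1 and 2 with $k=2$ and $\delta=0$ in which $R(\pi)>0$ for every $\pi$.

**Proposition 3 (Dependence on sparsity).** Each of the ratios $\mathcal T/\Delta^{\rm lin}$ and $\Delta^{\rm lin}/\mathcal T$ can be at least an absolute constant times $\sqrt k$.

The constructions are in Appendix C.

## 6 Discussion

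For sparse dictionaries with detectable ablations, agreement of the available experiments implies agreement of firing patterns. When partners are unique, it also implies agreement of exact causal effects. This gives a setting in which two notions of feature identity separated in [1] follow from one operational condition. At first order, that condition is equivalent to the existence of a cheap transport plan.

The results concern population quantities and worst-case ablations. They do not show that a few sampled ablations suffice to estimate $\Delta$. The constants, especially the exponent 74, are too large for numerical certificates at usual sparsity levels, and their optimal dependence on $k$ remains open. Agreement of effects also says nothing by itself about the meaning of a latent.

## A Nonlinear Ablations (Section 3)

In the appendices, $\lesssim$ hides absolute constants. Write $\|v\|_w^2=\sum_iw_iv_i^2=\mathbb E|v|_x^2$.

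Write $t\sim t'$ if $\|e^A(t)-e^B(t')\|\le\Delta$. We may replace $\Delta$ by any larger number and pass to the limit at the end. We therefore assume that $\delta>0$ and that every ablation on either side is related to one on the other. Also $0\sim0$.

If $t\sim t'$ and $s\sim s'$, Assumption 2 and the triangle inequality give

$$|t'-s'|_x^2\le3\kappa^2|t-s|_x^2+\xi(x),\qquad\mathbb E\xi\le6\kappa\delta^2, \tag{1}$$

where $\xi=3\kappa|e^A(t)-e^B(t')|^2+3\kappa|e^A(s)-e^B(s')|^2+4\kappa\zeta$. Set $\varepsilon_1=\kappa k^4\delta^2/\eta$. Integrating (1) gives

$$\|t'-s'\|_w^2\lesssim\kappa^2\|t-s\|_w^2+\varepsilon_1. \tag{2}$$

These bounds and the lemmas below also hold with $A$ and $B$ exchanged.

We use three elementary facts.

- Each latent is covered by at most $2k$ latents, by sparsity and $\eta\le1/2$.
- A loopless digraph with out-degrees at most $r$ splits into $2r+1$ independent sets. Indeed, every subgraph has a vertex with at most $2r$ neighbors.
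- Nonnegative numbers $u_i$ with sum $T$ satisfy

$$(T-\max_iu_i)^2\le T^2-\sum_iu_i^2=\sum_{i\ne i'}u_iu_{i'}. \tag{3}$$

### A.1 Locality of Imitation

**Lemma 1 (Only covered latents respond).** Let $t\sim t'$ and $s\sim s'$, with $t=s$ outside $J\subseteq A$. Then

$$\sum_{l\text{ covered by no }j\in J}w_l(t'_l-s'_l)^2\lesssim\varepsilon_1 .$$

*Proof.* Color $J$ independently and uniformly with $r=40k^2$ colors. Let $\mu_l$ be the probability measure with density $h_l^2/w_l$ with respect to $\mathcal D$. Let $\Omega_i$ be the set of inputs on which no latent of color $i$ is active.

Move from $s$ to $t$ one color at a time, and choose related ablations $s'=v^0,v^1,\dots,v^r=t'$. Integrating (1) over $\Omega_i$ gives

$$\sum_lw_l\,\mu_l(\Omega_i)\,(v_l^i-v_l^{i-1})^2\le6\kappa\delta^2 .$$

Summing over $i$ and applying Cauchy–Schwarz, we obtain for every coloring

$$\sum_lw_l(t'_l-s'_l)^2\min_i\mu_l(\Omega_i)\le6r^2\kappa\delta^2. \tag{4}$$

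Fix $l$ covered by no member of $J$. Put $u_j=\mu_l(h_j>0)$ for $j\in J$. Then $u_j<1-\eta$ and $\sum_ju_j\le k$. Consider two events.

1. The sum of $u_ju_{j'}$ over ordered pairs of distinct latents of equal color is at most $1/16$. By Markov's inequality, this fails with probability at most $16k^2/r$.
2. For every $j$ with $u_j\ge1/2$, the other latents of its color are active on at most half of the $\mu_l$-mass of $\{h_j=0\}$. For each of the at most $2k$ such $j$, the expected fraction is at most $k/r$. This event therefore fails with probability at most $4k^2/r$.

With probability at least $1/2$ both events hold. In that case, a color containing some $j$ with $u_j\ge1/2$ has $\mu_l(\Omega_i)\ge\eta/2$. For any other color, (3) bounds the sum of its $u_j$ by $3/4$, so $\mu_l(\Omega_i)\ge1/4\ge\eta/2$. Averaging (4) over colorings bounds the desired sum by $24r^2\kappa\delta^2/\eta$. ∎

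**Proof of Theorem 1.** On the unpartnered latents of $A$, draw $j\to j'$ if $j'$ covers a latent that covers $j$. There are no loops, and out-degrees are at most $4k^2$.

Let $S$ be an independent set, and let $N\subseteq B$ consist of the latents covered by members of $S$. No member of $N$ covers a member of $S$.

Choose $t'$ with $\mathbf 1_S\sim t'$, and let $t''=t'\mathbf 1_N$. Lemma 1, applied together with $0\sim0$, gives $\|t'-t''\|_w^2\lesssim\varepsilon_1$. Choose $s\sim t''$. By (2), $\|s-\mathbf 1_S\|_w^2\lesssim\kappa^2\varepsilon_1$.

Since $t''$ is supported on $N$, Lemma 1 in the reverse direction gives $\sum_{j\in S}w_js_j^2\lesssim\varepsilon_1$. Hence $w(S)\lesssim\kappa^2\varepsilon_1$. Sum over $8k^2+1$ independent sets, and repeat for $B$. ∎

### A.2 Preservation of Endpoints

Write $\pi=\pi_\eta$, let $M\subseteq A$ be its domain, and put $\varepsilon_2=\kappa^6k^2\varepsilon_1$.

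**Lemma 2 (Endpoints correspond to endpoints).** If $t\sim t'$, then

$$\sum_{j\in M:\ t_j\in\{0,1\}}w_{\pi(j)}\operatorname{dist}\big(t'_{\pi(j)},\{0,1\}\big)^2\lesssim\varepsilon_2 .$$

*Proof.* For distinct $j,j'$ in this sum, draw $j\to j'$ if $\pi(j')$ covers a latent that covers $\pi(j)$. In particular, there is an arrow whenever $\pi(j')$ covers $j$. Out-degrees are at most $4k^2$. It suffices to bound the sum over an independent set $J$ by $O(\kappa^6\varepsilon_1)$.

*Reduction to a nearly coordinatewise map.* For $v\in[0,1]^J$, let $t'(v)$ be $t'$ with coordinate $\pi(j)$ replaced by $v_j$ for each $j\in J$. Let $v^0$ be the original values. Choose $t(v)\sim t'(v)$ with $t(v^0)=t$, and let $\phi(v)$ be its restriction to $J$. Put $|y|_A^2=\sum_Jw_jy_j^2$ and $|v|_B^2=\sum_Jw_{\pi(j)}v_j^2$. We claim that

$$|\phi(v)-\phi(u)|_A^2\lesssim\kappa^2|v-u|_B^2+\varepsilon_1, \tag{5}$$

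$$\sum_{j\in J:\ v_j=u_j}w_j\big(\phi_j(v)-\phi_j(u)\big)^2\lesssim\varepsilon_1, \tag{6}$$

$$|v-u|_B^2\lesssim\kappa^2\big(|\phi(v)-\phi(u)|_A^2+\varepsilon_1\big). \tag{7}$$

Inequality (5) follows from (2). Inequality (6) follows from Lemma 1 and independence of $J$.

For (7), let $N$ consist of the latents of $A\setminus J$ covered by a member of $\pi(J)$. No $i\in N$ covers a member of $\pi(J)$. Indeed, if $i$ covers $\pi(j)$ and is covered by $\pi(j')$, independence forces $j=j'$. Then $i$ is a second partner of $\pi(j)$, contradicting exclusivity.

Let $s$ equal $t(u)$ on $N$ and $t(v)$ elsewhere, and choose $s'$ with $s\sim s'$. Lemma 1 controls $t(v)-t(u)$ outside $J\cup N$, so

$$\|s-t(u)\|_w^2\lesssim|\phi(v)-\phi(u)|_A^2+\varepsilon_1 .$$

By (2), $\|s'-t'(u)\|_w^2$ is at most a constant times the right side of (7). Since $s=t(v)$ outside $N$, Lemma 1 also gives $\sum_Jw_{\pi(j)}(s'_{\pi(j)}-v_j)^2\lesssim\varepsilon_1$. The triangle inequality proves (7).

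*An interval cannot fold.* Put $g_j=\operatorname{dist}(v^0_j,\{0,1\})$. For a positive integer $L$ and $-L\le i\le L$, set $v^i=v^0+(i/L)g$ and $y^i=\phi(v^i)$. Let $z_j=\max_i|y_j^{i+1}-y_j^i|$. Summing (5) over the steps gives

$$|z|_A^2\lesssim\kappa^2|g|_B^2/L+L\varepsilon_1 .$$

Fix $j\in J$. Since $y_j^0=t_j$ is an endpoint of $[0,1]$, both $y_j^L$ and $y_j^{-L}$ lie on the same side of it. The path from $y_j^0$ to the farther of these values passes within $z_j$ of the nearer one. Thus there are indices $i(j),i'(j)$ with

$$|i(j)-i'(j)|\ge L,\qquad\big|y_j^{i(j)}-y_j^{i'(j)}\big|\le z_j .$$

Define $v_j=v_j^{i(j)}$ and $u_j=v_j^{i'(j)}$. Applying (6) to $v$ and each $v^i$ gives $\sum_Jw_j(\phi_j(v)-y_j^{i(j)})^2\lesssim L\varepsilon_1$. The same holds for $u$ with the indices $i'(j)$. By (7),

$$|g|_B^2\le|v-u|_B^2\lesssim\kappa^4|g|_B^2/L+\kappa^2L\varepsilon_1 .$$

Taking $L$ to be a sufficiently large constant times $\kappa^4$ gives $|g|_B^2\lesssim\kappa^6\varepsilon_1$. ∎

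Lemma 2 still permits an untouched latent to correspond to a fully removed one. We exclude this by following a path from the zero ablation.

**Lemma 3 (Zero corresponds to zero).** Let $L$ be any positive integer, and put $\varepsilon_3=L\varepsilon_2+k\kappa^2W/L^2$. If $t\sim t'$, then

$$\sum_{j\in M:\ t_j=0}w_{\pi(j)}(t'_{\pi(j)})^2\lesssim\varepsilon_3 .$$

*Proof.* Terms with $t'_{\pi(j)}\le1/2$ are controlled by Lemma 2. Choose $v^i$ with $(i/L)t\sim v^i$, $v^0=0$ and $v^L=t'$. For each remaining term, the sequence $v^i_{\pi(j)}$ either visits $[1/3,2/3]$ or has a jump of size at least $1/3$. Applying Lemma 2 at each step bounds the energy of latents of the first kind by $O(L\varepsilon_2)$.

Let $G_i\subseteq B$ contain the latents with such a jump at step $i$. By (1),

$$\sum_{l\in G_i}h_l(x)^2\le\frac{27\kappa^2}{L^2}\sum_{j\in A}h_j(x)^2+9\xi_i(x),\qquad\mathbb E\xi_i\le6\kappa\delta^2 .$$

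At any input, at most $k$ of the sets $G_i$ suffice to contain all active latents of their union. Therefore

$$\sum_{l\in\bigcup_iG_i}h_l(x)^2\le\frac{27k\kappa^2}{L^2}\sum_{j\in A}h_j(x)^2+9\sum_{i=1}^L\xi_i(x).$$

Taking expectations completes the proof. ∎

### A.3 Proofs for Section 3.2

**Proof of Theorem 2.** By Theorem 1, latents outside exclusive pairs have total energy $O(U_\eta+\varepsilon_2)$. Let $S,S'$ be compatible, choose $t'$ with $\mathbf 1_S\sim t'$, and put

$$Z=\{j\in S\cap M:t'_{\pi(j)}<1/2\}.$$

Lemmas 2 and 3 give

$$\|t'-\mathbf 1_{S'}\|_w^2\lesssim U_\eta+\varepsilon_3+w(\pi(Z)). \tag{8}$$

We first bound $w(Z)$. Let $t''$ be $t'$ with its coordinates in $\pi(Z)$ set to zero. Lemma 2 gives $\|t''-t'\|_w^2\lesssim\varepsilon_2$. Choose $s\sim t''$. Then $\|s-\mathbf 1_S\|_w^2\lesssim\kappa^2\varepsilon_2$ by (2), and $\sum_Zw_js_j^2\lesssim\varepsilon_3$ by Lemma 3 in the reverse direction. Hence $w(Z)\lesssim\kappa^2\varepsilon_3$.

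Next choose $\tilde s\sim\mathbf 1_{\pi(Z)}$. Lemma 3 in the reverse direction gives $\|\tilde s\|_w^2\lesssim w(Z)+U_\eta+\varepsilon_3$. Comparing with $0\sim0$ in (2) gives

$$w(\pi(Z))\lesssim\kappa^4\varepsilon_3+\kappa^2U_\eta .$$

Substitute this into (8) and use the upper bound in Assumption 2:

$$R(\pi)^2\lesssim\kappa^5\varepsilon_3+\kappa^3U_\eta\lesssim\frac{\kappa^{12}k^6}{\eta}\Big(L\delta^2+\frac W{L^2}\Big)+\kappa^3U_\eta .$$

Choose $L=\lceil(W/\delta^2)^{1/3}\rceil$. ∎

**Proof of Corollary 1.** Call each matched pair and each unmatched latent a *unit*. Selecting units independently with probability $1/(4k)$ produces compatible sets.

At a given input, at most $2k$ units contain an active latent. Each of them is the only selected one among these with probability at least $1/(8k)$. On this event, the difference of outputs is that unit's difference of single-latent effects, with a missing effect read as zero. These events are disjoint, so averaging gives the first inequality.

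Regard $(e_j)$ and $(e_l)$ as two vectors in a Hilbert sum indexed by units. Let $Y\le4$ be the squared distance between their normalizations. The inequality $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$ gives $Y\le32kR(\pi)^2/Q_A$.

A unit with marginal masses $a,b$ and cost $c$ contributes $(\sqrt a-\sqrt b)^2+\sqrt{ab}\,c$ to $Y$. Placing mass $\min(a,b)$ on each pair therefore costs at most $Y$. The remaining mass is $\frac12\sum|a-b|\le\sqrt Y$, by Cauchy–Schwarz. Thus $D_0\le Y+4\sqrt Y\le6\sqrt Y$, which gives the claim. ∎

## B First-Order Transport (Section 4)

### B.1 From a Plan to an Imitation

The column constraints give $|t'_l|\le1$. The error of the rule in Theorem 3 is

$$\sum_jt_j\Big[\sum_lP_{jl}(\Phi_j-\varsigma_{jl}\Phi_l)+\Big(m_j-\sum_lP_{jl}\Big)\Phi_j\Big].$$

Define

$$r_j(x)=\sum_lP_{jl}|\Phi_j(x)-\varsigma_{jl}\Phi_l(x)|+\Big(m_j-\sum_lP_{jl}\Big)|\Phi_j(x)|,$$

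and define $r_l$ symmetrically. Then $\|r_i\|_{L^2}\le\ell_i(P)$. A term indexed by $(j,l)$ vanishes unless one of these latents is active. The error at $x$ is therefore at most $\sum_{i\text{ active}}r_i(x)$. Cauchy–Schwarz bounds its squared norm by $2k\sum_i\ell_i(P)^2$.

By symmetry, this proves the claims about both rules and the left inequality of Theorem 3.

### B.2 Clusters and Local Tests

For the right inequality, put $c_i=m_i$ on $A$ and $c_i=-m_i$ on $B$. The difference of the two support functions satisfies

$$f(\theta):=\sum_ic_i|\langle\theta,\Phi_i\rangle|,\qquad|f(\theta)|\le\Delta^{\rm lin}\|\theta\|. \tag{9}$$

Changing the sign of any $\Phi_i$ affects neither $f$ nor $\mathcal T$. Let $K=\max(4k,K_0)$ for a sufficiently large absolute integer $K_0$, and set

$$\alpha=K^{-3},\qquad\beta=K^{-7},\qquad\tau=K^{-23},\qquad p=K^{-43}.$$

Join $i,i'\in A\cup B$ when $\min_\pm\|\Phi_i\pm\Phi_{i'}\|\le1/K$. Call the connected components *clusters*.

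In a connected set of $n\le K+1$ latents, choose signs along a spanning tree. All distances are then at most one, so all inner products are at least $1/2$. Sparsity gives $n^2/2\le\|\sum\Phi_i\|^2\le2kn$, and hence $n\le K$. Thus each cluster has at most $K$ latents, and we fix signs so that its diameter is at most one.

For a cluster $C$, let $V_C$ be its span, $\Pi_C$ the orthogonal projection onto $V_C$, and $f_C$ its part of $f$. Define

$$b_C=\sup\Big\{\sum_{i\in C}c_i\chi(\Phi_i):\ |\chi|\le1,\ \operatorname{Lip}\chi\le1\text{ on the cluster}\Big\}.$$

Then

$$|f_C(\theta)|\le b_C\|\Pi_C\theta\|,\qquad\mathcal T^2\le2|b|^2. \tag{10}$$

The first bound is immediate. For the second, add a point at distance one from the whole cluster and use it to balance the two total masses. Kantorovich–Rubinstein duality gives a partial plan whose transport cost plus unallocated mass equals $b_C$. The contributions $\ell_i$ on each side sum to at most $b_C$, which proves (10).

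The next lemma detects $b_C$ with a test that almost annihilates smooth functions. It combines projection onto a separating line, as in [13], with second differences across kinks, as in model extraction [18].

**Lemma 4 (A local test).** For each cluster $C$ there are $o_C\in\{\Phi_i:i\in C\}$, a unit vector $\omega_C\in V_C$, and probability measures $\nu_C^\pm$ on $[-1,1]$ with the following properties. Write $\nu_C=\nu_C^+-\nu_C^-$.

(a) If $y\in V_C$ and $\|y-\omega_C\|\le1/(8K^4)$, then

$$\int f_C\big(y+(z-\langle y,o_C\rangle)o_C\big)\,d\nu_C(z)\ge\frac{\tau b_C}{32K^5}.$$

(b) Every twice continuously differentiable $u$ satisfies $|\int u\,d\nu_C|\le\tau^2K^{-6}\sup_{[-1,1]}|u''|$.

*Proof. Choosing a scale.* An *$r$-component* is a component of $C$ when points at distance at most $r$ are joined. Write $c(\Gamma)=\sum_{i\in\Gamma}c_i$. Let $\lambda_*$ be the supremum of $r|c(\Gamma)|$ over $0<r\le\tau$ and all $r$-components $\Gamma$.

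Represent each component by its least index. For an admissible $\chi$, follow $\sum_\Gamma c(\Gamma)\chi(\Phi_{\min\Gamma})$ as $r$ increases from $0$ to $\tau$. It starts at $\sum_Cc_i\chi(\Phi_i)$.

A component that loses its representative at radius $r$ changes this sum by at most $Kr|c(\Gamma)|\le K\lambda_*$, because it is a component at all slightly smaller radii. There are at most $K$ such changes. The final sum is at most $K\lambda_*/\tau$. Hence $b_C\le2K\lambda_*/\tau$, and we can choose $r\in(0,\tau]$ and an $r$-component $\Gamma$ with

$$r|c(\Gamma)|\ge\tau b_C/(4K).$$

Its diameter is at most $Kr$, and its distance from $C\setminus\Gamma$ exceeds $r$.

Let $o=o_C$ be any of its vectors, and put $s_i=\langle\Phi_i,o\rangle\ge1/2$ for $i\in C$. The function $(1-s_i)\mathbf 1_\Gamma(i)=\frac12\|\Phi_i-o\|^2\mathbf 1_\Gamma(i)$ has supremum and Lipschitz constant at most $K^2r$. Therefore

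$$r\Big|\sum_\Gamma c_is_i\Big|\ge\frac{\tau b_C}{4K}-K^2\tau^2b_C\ge\frac{\tau b_C}{8K}. \tag{11}$$

*Choosing a line.* Set $v_i=\Phi_i/s_i-o$, which is orthogonal to $o$. Projection onto the unit ball is a contraction, so $\|v_i-v_{i'}\|\ge\|\Phi_i-\Phi_{i'}\|$. Also $\|v_i\|\le2\|\Phi_i-o\|\le2Kr$ for $i\in\Gamma$.

For a uniform unit vector $\omega\in V_C$ and a fixed unit vector $v\in V_C$, the probability that $|\langle\omega,v\rangle|<K^{-3}$ is at most $K^{-5/2}$. A union bound gives $\omega=\omega_C$ with

$$|\langle\omega,v_i-v_{i'}\rangle|\ge K^{-3}\|v_i-v_{i'}\|\quad\text{for all }i,i'\in C .$$

Put $Z=\{-\langle\omega,v_i\rangle:i\in\Gamma\}$ and $a=r/(4K^3)$. Let $y$ be as in (a). For $i\in\Gamma$, the point $-\langle y,v_i\rangle$ lies within $a$ of $Z$. For $i'\notin\Gamma$ and $i\in\Gamma$, we have $\|v_{i'}\|\le3K\|v_{i'}-v_i\|$, and so

$$|\langle y,v_{i'}\rangle-\langle\omega,v_i\rangle|\ge\tfrac58K^{-3}\|v_{i'}-v_i\|>2a .$$

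*The test.* Define $\varphi(z)=\pm\min\{a,(2a-\operatorname{dist}(z,Z))_+\}$, with the sign of $\sum_\Gamma c_is_i$. It is piecewise linear and supported in $[-1,1]$. The measure $\varphi''$ has total mass zero and total variation at most $4K$. After adding equal masses at zero, we can write $\varphi''/(2K)=\nu_C^+-\nu_C^-$ with probability measures $\nu_C^\pm$.

The integrand in (a) equals $\sum_Cc_is_i|z+\langle y,v_i\rangle|$. Since $\int|z-z_0|\,d\nu_C(z)=\varphi(z_0)/K$, the integral is $(a/K)|\sum_\Gamma c_is_i|$. Now (11) proves (a).

Integration by parts and $\int|\varphi|\le4Ka^2$ prove (b). ∎

### B.3 Testing Many Clusters Together

We may assume $b\ne0$. The symbols $\mathsf E$ and $\mathsf P$ refer to auxiliary randomness, while $\mathbb E$ still averages over inputs.

**Overlaps and scales.** Let $\psi_C(x)^2$ be the sum of $|u(x)|^2$ over an orthonormal basis of $V_C$. Then $|y(x)|\le\|y\|\psi_C(x)$ for $y\in V_C$, and $\|\Pi_C\theta\|\le\mathbb E[\psi_C|\theta|]$. Also $\mathbb E\psi_C^2\le K$, and at most $K/2$ of the functions $\psi_C$ are nonzero at any input. Define

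$$G_{CD}=\mathbb E[\psi_C\psi_D],\qquad\gamma_{CD}=\mathbb E\big[\psi_C^2\mathbf 1\{\psi_D>0\}\big].$$

Sparsity gives $\|G\|_{\rm op}\le K^2/2$ and $\sum_D\gamma_{CD}\le K^2$.

Choose a strictly positive vector $\lambda^0\ge b$ with $|\lambda^0|\le2|b|$. Following the iteration of Rubio de Francia [19], set $\lambda=\sum_{n\ge0}(G/K^2)^n\lambda^0$. Then

$$\lambda\ge b,\qquad|\lambda|\le4|b|,\qquad G\lambda\le K^2\lambda .$$

Consequently $\Psi=\sum_C\lambda_C\psi_C$ satisfies $\|\Psi\|_{L^2}\le K|\lambda|$ and $\mathbb E[\psi_D\Psi]\le K^2\lambda_D$.

**Separating selected clusters.** Let $\mathcal S$ contain each cluster independently with probability $p$. Call $C\in\mathcal S$ *clean* if $\sum_{D\in\mathcal S\setminus\{C\}}\gamma_{CD}\le\alpha$. Let $\Omega_C$ be the set on which $\psi_D=0$ for all other selected $D$.

For clean $C$, the operator $M_C=\Pi_C\mathbf 1_{\Omega_C}$ on $V_C$ lies between $(1-\alpha)I$ and $I$. Set $n_C=\mathbf 1_{\Omega_C}M_C^{-1}o_C$. Then

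$$\Pi_Cn_C=o_C,\qquad\Pi_Dn_C=0\ \ (D\in\mathcal S\setminus\{C\}),\qquad\|n_C\|\le1+\alpha,\qquad|n_C|\le2\psi_C. \tag{12}$$

For all other clusters, set $n_C=0$.

**The test vector.** Let $g=\sum_C\lambda_Cg_C$, where the $g_C$ are independent standard Gaussian vectors in $V_C$. For $z\in[-1,1]^{\mathcal S}$, define

$$\theta_0=\beta g+\sum_{C\in\mathcal S}\lambda_C\omega_C,\qquad\theta(z)=\theta_0+\sum_{C\in\mathcal S}\big(\lambda_Cz_C-\langle\theta_0,o_C\rangle\big)n_C .$$

Fix $\mathcal S$ and $z$. By Minkowski's inequality, the root mean squares over $g$ of $|\theta_0(x)|$, $\langle\theta_0,o_C\rangle$ and $|\theta(z)(x)|$ are at most $2\Psi(x)$, $2K^2\lambda_C$ and $5K^2\Psi(x)$, respectively. Hence

$$\big(\mathsf E_g\|\Pi_D\theta(z)\|^2\big)^{1/2}\le5K^4\lambda_D,\qquad\big(\mathsf E_g\|\theta(z)\|^2\big)^{1/2}\le5K^3|\lambda|. \tag{13}$$

Draw all $z_C^\pm\sim\nu_C^\pm$ independently, and put

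$$I_D=\mathsf E\big[f_D(\theta(z^+))-f_D(\theta(z^-))\mid\mathcal S\big].$$

By (9), (10) and (13),

$$\sum_D\mathsf EI_D\le10K^3|\lambda|\Delta^{\rm lin},\qquad|I_D|\le10K^4\lambda_D^2. \tag{14}$$

**Selected clusters give a signal.** Call $D\in\mathcal S$ *good* if it is clean and

$$\sum_{C\in\mathcal S\setminus\{D\}}G_{DC}\lambda_C\le\lambda_D/(16K^4).$$

By Markov's inequality, $\mathsf P(D\in\mathcal S,\ D\text{ not good})\lesssim p^2K^6$. In particular, $D$ is selected and good with probability at least $p/2$.

For such a cluster, put $y=\Pi_D\theta_0/\lambda_D$. By (12),

$$\Pi_D\theta(z)=\lambda_D\big(y+(z_D-\langle y,o_D\rangle)o_D\big).$$

Since $\|\Pi_D\omega_C\|\le G_{DC}$, Lemma 4(a) applies whenever $\|\Pi_Dg\|\le K^3\lambda_D/16$. The vector $\Pi_Dg$ is centered Gaussian with mean square norm at most $K^4\lambda_D^2$. This condition therefore fails with probability at most $2e^{-K^2/1024}$.

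On the failure event, use (10), (13) and Cauchy–Schwarz. For $K_0$ large, we obtain

$$I_D\ge\tfrac1{64}K^{-28}\lambda_Db_D. \tag{15}$$

**Unselected clusters are smoothed.** Call $D\notin\mathcal S$ *good* if $\sum_{C\ne C'\in\mathcal S}\gamma_{DC}\gamma_{DC'}\le\alpha^2$. The probability that $D$ is unselected and not good is at most $p^2K^{10}$. If $D$ is good, (3) shows that the numbers $\gamma_{DC}$, $C\in\mathcal S$, sum to at most $\alpha$ once the largest is removed.

Let $y\in V_D$ be a unit vector within $1/(2K)$ of some $\Phi_i$ with $i\in D$. Separation of clusters gives $|\langle y,o_C\rangle|\le1-1/(8K^2)$ for every $C\ne D$. We also have $|\langle y,n_C\rangle\langle y,o_C\rangle|\le(1+\alpha)\gamma_{DC}$. Use the first bound for the cluster of largest overlap and the second for the others:

$$\sum_{C\in\mathcal S}|\langle y,n_C\rangle\langle y,o_C\rangle|\le(1+\alpha)\Big(1-\frac1{8K^2}+\alpha\Big)\le1-\frac1{16K^2}.$$

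The variable $\langle\theta(z),y\rangle$ is Gaussian. Its centered part is $\beta\langle g,\tilde y\rangle$, where $\tilde y=y-\sum_C\langle y,n_C\rangle o_C$. Its standard deviation does not depend on $z$ and satisfies

$$\sigma(y)\ge\beta\lambda_D\|\Pi_D\tilde y\|\ge\beta\lambda_D\langle\tilde y,y\rangle\ge\frac{\lambda_D}{16K^9}.$$

By (13), both $\sigma$ and the mean $\mu$ of this variable are $5K^4\lambda_D$-Lipschitz on $V_D$. If $N_\sigma$ is the centered normal density with standard deviation $\sigma$, then

$$\chi(y):=\partial_{z_C}^2\mathsf E_g|\langle\theta(z),y\rangle|=2\lambda_C^2\langle n_C,y\rangle^2N_{\sigma(y)}(\mu(y)).$$

The density is $O(1/\sigma)$, and its derivatives in $\mu$ and $\sigma$ are $O(1/\sigma^2)$. Thus $|\chi|$ and its gradient within $V_D$ at these unit vectors are

$$\lesssim K^{22}\lambda_C^2\|\Pi_Dn_C\|^2/\lambda_D .$$

For $|\chi|$ the exponent 22 can be replaced by 9.

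The displayed quantity also bounds the Lipschitz constant of $\chi$ on the cluster. For two points at distance at most $1/(2K)$, integrate along their great-circle arc. For other pairs, use the bound on $|\chi|$. Since $b_D\le\lambda_D$, the definition of $b_D$ gives

$$\big|\partial_{z_C}^2\mathsf E_gf_D(\theta(z))\big|\lesssim K^{22}\lambda_C^2\|\Pi_Dn_C\|^2 .$$

Replace $z^-$ by $z^+$ one coordinate at a time and apply Lemma 4(b):

$$|I_D|\lesssim\tau^2K^{16}\sum_{C\in\mathcal S}\lambda_C^2\|\Pi_Dn_C\|^2 .$$

Sparsity gives $\sum_D\|\Pi_Dn_C\|^2\le\sum_D\|n_C\mathbf 1\{\psi_D>0\}\|^2\le K$. The expected total absolute contribution of good unselected clusters is therefore

$$\lesssim p\tau^2K^{17}|\lambda|^2=pK^{-29}|\lambda|^2 .$$

**Completion of the proof of Theorem 3.** By (14), all clusters that are not good contribute $O(p^2K^{14}|\lambda|^2)=O(pK^{-29}|\lambda|^2)$ in expectation. Combining this with (14) and (15) gives

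$$10K^3|\lambda|\Delta^{\rm lin}\ge\frac{pK^{-28}}{128}|b|^2-O\big(pK^{-29}|\lambda|^2\big).$$

Since $|\lambda|\le4|b|$, the last term is absorbed when $K_0$ is large. Hence $|b|\lesssim K^{74}\Delta^{\rm lin}$, and (10) finishes the proof. ∎

## C Examples (Section 5)

On a finite input set, any family $e(t)(x)$ that vanishes at $t=0$ and depends only on active coordinates is realized by an SAE and a downstream map. Take orthonormal decoders, and add one activation coordinate that identifies $x$. The ablated activations of different inputs then lie in disjoint boxes, on which $F$ can be prescribed separately.

**Proof of Proposition 1.** Let $x$ be uniform on $\{1,\dots,n\}$. Each SAE has a parent with $h_0=1$ and $n$ children. Child $x$ has activation $1/n$ on input $x$ and is otherwise inactive. Thus $k=2$, $W\le4$ and $U_\eta=0$.

Let $\vartheta_x(u)$ be zero for $u\le(x-1)/n$, increase linearly to a half turn at $u=x/n$, and remain constant afterward. Define

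$$e^A(t)(x)=\Big(t_0,\ \frac{t_x}n,\ 0\Big),$$

$$e^B(t)(x)=\Big(t_0,\ \frac{\frac12+(t_x-\frac12)\cos\vartheta_x(t_0)}n,\ \frac{(t_x-\frac12)\sin\vartheta_x(t_0)}n\Big).$$

The first image is a flat strip, and the second is a strip with a half twist. The last two coordinates of $e^B$ are isometric in $t_x/n$ and 2-Lipschitz in $t_0$. Assumption 2 therefore holds with $\kappa=9$ and $\zeta=0$.

To imitate an ablation in either direction, keep $t_0$. Use $1-t_x$ on inputs whose twist is complete, and $t_x$ elsewhere. At most one input is in the middle of its twist, and the error there is at most $1/n$. Thus $\Delta\le n^{-3/2}$.

Removing only the parent of $A$ gives $(1,0,0)$ on every input. Removing only the parent of $B$ gives $(1,1/n,0)$. Removing a child of $B$, or nothing, leaves the first coordinate zero. Hence $R(\pi)\ge1/n$ for every $\pi$. ∎

**Proof of Proposition 2.** Take one input and two latents per SAE, all with activation one. Let $e^A(t)=t$. Let $e^B$ be a piecewise affine homeomorphism of $[0,1]^2$ that fixes the origin and sends $(1,1)$ to a point that is not a corner. Such a map is obtained by extending a piecewise linear homeomorphism of the boundary radially from the center.

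The two images coincide and both maps are bi-Lipschitz, so $\delta=0$. Every set ablation of $A$ gives a corner, whereas removing both latents of $B$ does not. ∎

**Proof of Proposition 3.** Take one input and $k\ge2$. Let the effects of $A$ be unit vectors spanning $k$ equally spaced lines in the plane. Obtain those of $B$ by rotating through half the spacing.

Every $\rho_{jl}$ is at least a constant times $1/k$, so $\mathcal T\gtrsim k^{-1/2}$. The two zonotopes are concentric regular $2k$-gons of side two. Their circumradius and inradius differ by $O(1/k)$, so $\Delta^{\rm lin}\lesssim1/k$.

For the other ratio, compare $k$ copies of a unit vector $q$ with $k$ copies of $2q$. Then $\Delta^{\rm lin}=k$, while the identity matrix is a partial plan giving $\mathcal T\le\sqrt k$. ∎
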